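# Capacity Regions of Multiuser Cognitive Radio Networks with Cumulative Message Sharing in Two Weak-Interference Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact capacity regions are derived for two classes of real Gaussian cognitive interference channels with cumulative message sharing. The first consists of three-user channels that satisfy explicit weak-interference conditions and the sign condition $a_{12}a_{13}a_{23}\le0$ on the cross gains. It contains an open set of fully connected channels, and it is closed under scaling of all the powers. Its capacity region is achieved by the rate-splitting and binning scheme of Nagananda, Mohapatra, Murthy and Kishore, with the cognitive senders also acting as relays. The second class consists of line networks with any number of users, under a condition that reads $b^2(1+|b|P)\le1$ for equal gains $b$ and powers $P$. Both converses rest on an extremal entropy inequality with non-Gaussian, message-dependent noise, proved by coupling the interference at two receivers through transport maps. The sign condition cannot be dropped: for every symmetric three-user channel with cross gain in $(0,1)$, the same rate region is strictly smaller than the capacity region at high power.

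## I. Introduction

In the overlay model of cognitive radio, a secondary sender knows the primary message before transmission [2]. It can relay that message and precode against it. For two users in weak interference, these operations achieve the whole Gaussian capacity region [3], [4].

Nagananda, Mohapatra, Murthy and Kishore [1] introduced three ways of extending this model to three users. In *cumulative message sharing* (CuMS), each sender knows the messages of all earlier senders. The other two mechanisms contain the classical two-user interference channel as a special case. For CuMS, the authors derived an inner bound by rate-splitting and binning, and added several relaying points separately. Their plots left a gap of up to two bits, and they asked for a systematic way of combining the schemes. This paper gives such a combination and proves that it is optimal for a class of channels.

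*Related work:* Maamari, Tuninetti and Devroye found the sum capacity of the symmetric Gaussian CuMS channel to within a constant, which is six bits for three users [7]. The exact Gaussian results for three or more users surveyed in [8], such as [9], require strong interference. Cognitive line networks have been studied at high signal-to-noise ratio (SNR) [10]. For two users with several antennas, part of the boundary is known under an additional condition [6]. We know of no earlier exact capacity region for a fully connected Gaussian CuMS channel with three users in weak interference.

Our choice of codewords follows the two-user "primary decodes cognitive" scheme [5], with layers like those in [11]. Our converse uses optimality conditions in the manner of [13]. Its main inequality is a version of the Liu–Viswanath inequality [14] in which the noise need be neither Gaussian nor independent of the signal. Transport methods were used for a different interference-channel converse in [21].

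*Our contribution:* We prove three results.

1. Theorem 4.1 gives the capacity region of the three-user channel under conditions (C1)–(C4). With equal powers, it applies at every SNR if $|a_{12}|,|a_{21}|,|a_{23}|\le3/7$, $|a_{13}|\le|a_{12}|$ and $a_{12}a_{13}a_{23}<0$.
2. Theorem 5.1 gives the capacity region of a $K$-user line network under condition (19). For $K=2$ it reduces to the theorem of [3], [4].
3. Theorem 5.2 shows that the formula of Theorem 4.1 fails at high power for symmetric channels with cross gain in $(0,1)$. We do not determine the capacity region of those channels.

The difficulty with three users is that the third codeword acts as noise at the first two receivers. Sato's argument [12] lets a converse choose the correlation between the thermal noises. But the third codeword is common to both receivers, and at high power it makes the total noises almost perfectly correlated. We therefore choose a new joint law for the *total* noises, codeword included. This is allowed because each error probability depends on only one receiver's output.

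Section II gives the model and the inner bound. Section III proves the extremal inequality, and Section IV the three-user theorem. Section V contains the other two results, and Section VI concludes. The proof of Theorem 5.2 is in the Appendix.

## II. Channel Model and Preliminaries

Logarithms are natural, and $C(x)=\frac12\ln(1+x)$. Bold letters denote sequences of length $n$.

### A. Message-Sharing Mechanism

The channel is
$$Y_k=\sum_{j=1}^K a_{kj}X_j+Z_k,\qquad a_{kk}=1,\qquad Z_k\sim\mathcal N(0,1),$$
with real gains and noise that is independent over time and independent of the messages. The messages $m_1,\dots,m_K$ are independent and uniform. Sender $\mathcal S_k$ forms $\mathbf X_k$ as a function of $(m_1,\dots,m_k)$, subject to $\mathbb E\|\mathbf X_k\|^2\le nP_k$, where $P_k>0$. Receiver $\mathcal R_k$ decodes $m_k$. The capacity region $\mathfrak C$ is the closure of the set of rates achievable with vanishing average error probability. Unless stated otherwise, $K=3$.

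### B. Rate-Splitting Strategy

We use the region $\mathfrak R^2_{\rm CuMS}$ of [1, Theorem 3.1] without time-sharing or splitting at $\mathcal S_3$. Let the joint law factor as
$$p(w,x_1)\,p(u_1|w)\,p(u_2|w)\,p(x_2|w,u_1,u_2)\,p(v_3,x_3|w,u_1,u_2).$$
Then $(R_1,R_{21}+R_{22},R_3)$ is achievable if the rates are nonnegative and
$$\begin{aligned}
R_1&\le I(W;U_1,Y_1),\\
R_1+R_{21}&\le I(W,U_1;Y_1),\\
R_{21}&\le I(U_1;U_2,Y_2)-I(W;U_1),\\
R_{22}&\le I(U_2;U_1,Y_2)-I(W;U_2),\\
R_{21}+R_{22}&\le I(U_1,U_2;Y_2)-I(W;U_1,U_2),\\
R_3&\le I(V_3;Y_3)-I(W,U_1,U_2;V_3).
\end{aligned}\tag{1}$$
The fifth line has been simplified using the conditional independence of $U_1$ and $U_2$. The variable $U_1$ carries the part of $m_2$ that $\mathcal R_1$ decodes. The result extends to Gaussian laws with power constraints by the usual quantization argument [24].

### C. Probability Distributions

Choose $\sigma\in[0,P_3]$ and beams $u,c,v\in\mathbb R^3$ with $c_1=v_1=0$ and
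$$u_j^2+c_j^2+v_j^2\le P_j\quad(j=1,2),\qquad u_3^2+c_3^2+v_3^2\le P_3-\sigma.\tag{2}$$
Let $W,G_1,G_2,G_3$ be independent standard Gaussians, and set
$$(X_1,X_2,X_3)^T=uW+cG_1+vG_2+(0,0,\sqrt\sigma)^TG_3 .$$
Thus both cognitive senders relay $m_1$, and $\mathcal S_3$ relays both parts of $m_2$. Put $h_k=(a_{k1},a_{k2},a_{k3})^T$. For $k=1,2$ define
$$g_k=h_k^Tu,\quad \gamma_k=h_k^Tc,\quad p_k=h_k^Tv,\quad \nu_k=1+a_{k3}^2\sigma,\quad N_k=\nu_k+p_k^2,$$
and let
$$T_1=N_1+\gamma_1^2+g_1^2,\qquad T_2=N_2+\gamma_2^2 .$$

Let $\mathfrak G$ be the closed convex hull of all nonnegative triples that satisfy, for some choice of $(\sigma,u,c,v)$,
$$R_1\le\tfrac12\ln\frac{T_1}{N_1},\quad R_2\le\tfrac12\ln\frac{T_2}{\nu_2},\quad R_1+R_2\le\tfrac12\ln\frac{T_1N_2}{N_1\nu_2},\quad R_3\le C(\sigma).\tag{3}$$

The auxiliary variables are Costa's [23]:
$$U_1=G_1+\frac{\gamma_2g_2}{T_2}W,\quad U_2=G_2+\frac{p_2g_2}{T_2}W,\quad V_3=G_3+\frac{\sqrt\sigma}{1+\sigma}h_3^T(uW+cG_1+vG_2).$$
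Define
$$R_c=C(\gamma_2^2/N_2),\qquad R_1^*=\tfrac12\ln\frac{T_1}{N_1}-R_c,\qquad R_2^*=\tfrac12\ln\frac{T_2}{\nu_2}.$$

**Lemma 2.1.** *If $R_1^*\ge0$ and*
$$I(U_1;Y_1)\le I(U_1;Y_2),\tag{4}$$
*then $(R_1^*,R_2^*,C(\sigma))$ is achievable. Condition (4) holds if $c=0$. If $\gamma_1\gamma_2\ne0$, put $\beta=\gamma_2/\gamma_1$ and $D=N_2-\beta^2N_1$. Then (4) is equivalent to*
$$D(T_2+g_2^2)\le T_2(\beta g_1-g_2)^2.\tag{5}$$

*Proof.* The vector $(U_1,U_2)-(\gamma_2,p_2)Y_2/T_2$ is the least-squares error in estimating $(G_1,G_2)$ from $Y_2-g_2W$. It is independent of $(W,Y_2)$, so $(U_1,U_2)-Y_2-W$ is a Markov chain.

The third, fourth and fifth bounds in (1) therefore equal $C(\gamma_2^2/\nu_2)$, $C(p_2^2/\nu_2)$ and $R_2^*$. The same argument shows that the sixth equals $C(\sigma)$. We also have
$$I(U_1;Y_2)-I(U_1;W)=R_c,\qquad I(W,U_1;Y_1)=R_1^*+R_c.\tag{6}$$
By the chain rule,
$$I(W;U_1,Y_1)=R_1^*+I(U_1;Y_2)-I(U_1;Y_1).$$
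Hence (1) holds with $R_1=R_1^*$, $R_{21}=R_c$, $R_{22}=C(p_2^2/\nu_2)$ and $R_3=C(\sigma)$.

If $c=0$, both sides of (4) vanish. If $\gamma_1\gamma_2\ne0$, comparing squared correlation coefficients turns (4) into
$$(T_2+\beta g_1g_2)^2\le\beta^2T_1(T_2+g_2^2).$$
Substituting $\beta^2T_1=T_2-D+\beta^2g_1^2$ gives (5). ∎

## III. An Extremal Inequality and Its Proof

Call a law on $\mathbb R^n$ a *finite mixture* if it is the law of a finitely valued vector plus independent standard Gaussian noise. Given any subset of the messages, each channel output has such a law.

### A. Coupling the Interference

The first lemma is an information-constrained form of Fathi's symmetrized Talagrand inequality [15], which is dual to the functional Blaschke–Santaló inequality. Closely related inequalities appear in [17]–[19]. Our proof adapts the time-reversal idea of Courtade, Fathi and Mikulincer [16] to triangular maps, which Rioul used to prove the entropy power inequality [20].

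**Lemma 3.1.** *Let $0\le r<1$. Any two finite mixtures have a coupling $(\mathbf Y,\mathbf Y')$ such that*
$$I(\mathbf Y;\mathbf Y')=-\frac n2\ln(1-r^2),\qquad \frac1n\sum_{i=1}^n\operatorname{Cov}(Y_i,Y_i')\ge\frac r{2\pi e}\,e^{[h(\mathbf Y)+h(\mathbf Y')]/n}.$$

*Proof.* Let $(G_i,G_i')$, $1\le i\le n$, be independent pairs of standard Gaussians with correlation $r$. Generate the two vectors by increasing conditional quantile maps, taken in opposite orders:
$$Y_i=\psi_i(G_i;G_1,\dots,G_{i-1}),\qquad Y_i'=\chi_i(G_i';G'_{i+1},\dots,G_n').$$
These Knothe–Rosenblatt maps are smooth bijections of $\mathbb R^n$. This gives the stated mutual information.

Write $\dot\psi_i,\dot\chi_i>0$ for the derivatives in the first argument. Each conditional law is a mixture of unit-variance Gaussians with means in a fixed interval $[-L,L]$. Hence
$$|\psi_i-G_i|\le L,\qquad |\ln\dot\psi_i|\le2L|G_i|+2L^2,$$
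and likewise for $\chi_i$. These bounds justify the expectations and differentiation below. By change of variables,
$$h(\mathbf Y)=\frac n2\ln2\pi e+\sum_i\mathbb E\ln\dot\psi_i,\qquad h(\mathbf Y')=\frac n2\ln2\pi e+\sum_i\mathbb E\ln\dot\chi_i.\tag{7}$$

Fix $i$. The three groups $(G_j)_{j<i}$, $(G_i,G_i')$ and $(G_j')_{j>i}$ are independent. Given the first and third groups, the conditional means of $Y_i$ and $Y_i'$ are therefore independent random variables. So $\operatorname{Cov}(Y_i,Y_i')$ equals the mean conditional covariance.

Let $\mathbb E_s$ denote expectation when $(G_i,G_i')$ has correlation $s$. Gaussian integration by parts gives $\frac d{ds}\mathbb E_s[\psi_i\chi_i]=\mathbb E_s[\dot\psi_i\dot\chi_i]$. Thus, by Jensen's inequality,
$$\operatorname{Cov}(Y_i,Y_i')=\int_0^r\mathbb E_s[\dot\psi_i\dot\chi_i]\,ds\ge r\exp\big(\mathbb E\ln\dot\psi_i+\mathbb E\ln\dot\chi_i\big).$$
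Average over $i$, apply Jensen's inequality again, and use (7). ∎

### B. The Inequality

We use Nelson's hypercontractivity theorem [22] in the following form. Let $\phi$ be the law of $n$ independent $\mathcal N(0,\Sigma)$ pairs, with marginals $\phi_1,\phi_2$ on $\mathbb R^n$. Suppose that $\alpha_1,\alpha_2\ge0$ and
$$\Sigma^{-1}\succeq\operatorname{diag}(\alpha_1/\Sigma_{11},\alpha_2/\Sigma_{22}).$$
Then $\mathbb E_\phi[f_1^{\alpha_1}f_2^{\alpha_2}]\le(\mathbb E_{\phi_1} f_1)^{\alpha_1}(\mathbb E_{\phi_2} f_2)^{\alpha_2}$ for nonnegative $f_1,f_2$. For a law $\pi$ with marginals $\pi_1,\pi_2$, take $f_k=d\pi_k/d\phi_k$. The variational formula for divergence gives
$$D(\pi\|\phi)\ge\alpha_1D(\pi_1\|\phi_1)+\alpha_2D(\pi_2\|\phi_2).\tag{8}$$

Let $J$ be finitely valued, and let $J_0$ be a function of $J$. Suppose that $\mathbf Y_1$ and $\mathbf Y_2$ are finite mixtures given $J$, and that for some $\nu_1,\nu_2>0$,
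$$h(\mathbf Y_k|J)\ge\frac n2\ln2\pi e\nu_k,\qquad k=1,2.\tag{9}$$
Put $\bar{\mathbf Y}_k=\mathbb E[\mathbf Y_k|J]-\mathbb E[\mathbf Y_k|J_0]$. Define a symmetric $2\times2$ matrix $\Gamma$ by
$$\Gamma_{12}=\frac1n\mathbb E\langle\bar{\mathbf Y}_1,\bar{\mathbf Y}_2\rangle,\qquad \Gamma_{kk}=\frac1n\mathbb E\big\|\mathbf Y_k-\mathbb E[\mathbf Y_k|J_0]\big\|^2-\nu_k.$$
By (9) and the maximum-entropy bound, $\Gamma$ is a Gram matrix plus a nonnegative diagonal matrix. Hence $\Gamma\succeq0$.

**Theorem 3.2.** *Let $\mu\ge1$, $p\in\mathbb R^2$, $N_k=\nu_k+p_k^2$ and $F=\operatorname{diag}(-\mu/N_1,1/N_2)$. Suppose that a symmetric matrix $\Omega$ satisfies*
$$\Omega\succeq0,\qquad\Omega\succeq F,\qquad(\Omega-F)p=0,\qquad\Omega_{12}\le0.$$
*Then*
$$\frac2n\big[h(\mathbf Y_2|J_0)-\mu h(\mathbf Y_1|J_0)\big]\le\ln2\pi eN_2-\mu\ln2\pi eN_1+\operatorname{tr}\Omega(\Gamma-pp^T).\tag{10}$$

*Proof.* *1) The reference Gaussian law.* We may assume that $\Omega-F$ is singular. Otherwise $p=0$, and we replace $\Omega$ by $t\Omega$, where $t>0$ is the least number with $t\Omega\succeq F$. This does not increase the right side of (10), since $\Gamma\succeq0$.

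Since $(\Omega-F)_{11}>0$ and $\Omega_{12}\le0$, the matrix $\Omega-F$ is a positive multiple of $ww^T$, where $w=(1,-\rho)^T$ and $\rho\ge0$. In particular $p_1=\rho p_2$.

For $z=(\rho,1)^T$ we have $\Omega z=Fz\ne0$. Since $\Omega\succeq0$, it follows that $0<z^T\Omega z=1/N_2-\mu\rho^2/N_1$. Therefore
$$\Delta:=N_1-\rho^2N_2=\nu_1-\rho^2\nu_2>0.$$
Write $\Omega-F=\kappa ww^T/\Delta$, and set
$$\Sigma=\begin{pmatrix}N_1&\rho N_2\\\rho N_2&N_2\end{pmatrix}.$$
Then $\det\Sigma=N_2\Delta$ and $\Sigma^{-1}=\operatorname{diag}(0,1/N_2)+ww^T/\Delta$. Hence
$$\Omega=\kappa\Sigma^{-1}-\operatorname{diag}\big(\mu/N_1,(\kappa-1)/N_2\big).\tag{11}$$
Testing $\Omega\succeq0$ on the first column of $\Sigma$ gives $(\kappa-1)\Delta\ge(\mu-1)N_1$, so $\kappa\ge1$. Thus (8) holds with $\alpha_1=\mu/\kappa$ and $\alpha_2=1-1/\kappa$.

*2) The coupling.* Both sides of (10) depend only on the laws of $(J,\mathbf Y_1)$ and $(J,\mathbf Y_2)$. For each value of $J$, couple the two conditional laws by Lemma 3.1 with $r=\rho\sqrt{\nu_2/\nu_1}<1$. By (9),
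$$h(\mathbf Y_1|\mathbf Y_2,J_0)\ge h(\mathbf Y_1|\mathbf Y_2,J)\ge\frac n2\ln2\pi e\nu_1(1-r^2)=\frac n2\ln2\pi e\Delta.\tag{12}$$

Let $\hat\Sigma$ be the per-letter second-moment matrix of the vectors $\mathbf Y_k-\mathbb E[\mathbf Y_k|J_0]$. Its diagonal entries are $\Gamma_{kk}+\nu_k$. Lemma 3.1, Jensen's inequality over $J$, and (9) give
$$\hat\Sigma_{12}\ge\Gamma_{12}+r\sqrt{\nu_1\nu_2}=\Gamma_{12}+\rho\nu_2 .$$
Since $\Sigma_{12}=p_1p_2+\rho\nu_2$ and $\Omega_{12}\le0$, we obtain
$$\operatorname{tr}\Omega(\hat\Sigma-\Sigma)\le\operatorname{tr}\Omega(\Gamma-pp^T).\tag{13}$$

*3) Hypercontractivity.* Apply (8) to the centered conditional law of $(\mathbf Y_1,\mathbf Y_2)$ given each value of $J_0$, and average. Expanding the divergences and using (11) yields
$$\begin{aligned}&\frac2n\big[h(\mathbf Y_2|J_0)-\mu h(\mathbf Y_1|J_0)+\kappa h(\mathbf Y_1|\mathbf Y_2,J_0)\big]\\&\qquad\le\ln2\pi eN_2-\mu\ln2\pi eN_1+\kappa\ln2\pi e\Delta+\operatorname{tr}\Omega(\hat\Sigma-\Sigma).\end{aligned}$$
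Now (12) and (13) give (10). ∎

## IV. The Three-User Gaussian Case

Let $A_k=\sum_j|a_{kj}|\sqrt{P_j}$ be the largest signal amplitude available at $\mathcal R_k$. Consider the conditions

- **(C1)** $|a_{13}|\le1$ and $|a_{23}|\le1$;
- **(C2)** $a_{13}^2P_3\le a_{12}^2P_2$ and $a_{23}^2P_3\le P_2$;
- **(C3)** $|a_{12}|A_1\le\sqrt{P_1}$ and $|a_{12}|A_2\le(1-a_{12}a_{21})\sqrt{P_1}$;
- **(C4)** $a_{12}a_{13}a_{23}\le0$ and $a_{13}\ne a_{12}a_{23}$.

Condition (C2) says that $\mathcal S_3$ is received no more strongly than $\mathcal S_2$ at the first two receivers. Condition (C3) bounds the gain from $\mathcal S_2$ to the primary receiver. The second part of (C4) only excludes cases in which $\mathcal R_1$ or $\mathcal R_2$ hears no later sender. The gains $a_{31}$ and $a_{32}$ are arbitrary. Scaling all the powers by a common factor preserves every condition.

**Theorem 4.1.** *Under (C1)–(C4), $\mathfrak C=\mathfrak G$. This region is achieved by the scheme (1) with time-sharing.*

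**Corollary 4.2.** *Let $P_1=P_2=P_3=P$. If $|a_{12}|,|a_{21}|,|a_{23}|\le3/7$, $|a_{13}|\le|a_{12}|$ and (C4) holds, then $\mathfrak C=\mathfrak G$ for every $P>0$. This includes every symmetric channel with cross gain in $[-3/7,0)$.*

The corollary follows because $A_1,A_2\le13\sqrt P/7$ and $\frac37\cdot\frac{13}7<1-\frac9{49}$.

We prove the theorem in three parts: the optimal beams, achievability, and the outer bound. Changing the signs of $X_k$ and $Y_k$ together preserves the conditions. We may therefore assume
$$a_{12}>0,\qquad a_{23}\ge0,\qquad a_{13}\le0.$$
Here $a_{12}\ne0$ follows from (C2) and (C4).

### A. Optimal Beams

Fix $\sigma\in[0,P_3)$ and weights $\mu_1,\mu_2>0$, and put $\mu_0=\min(\mu_1,\mu_2)$. Every pair in (3) satisfies $2(\mu_1R_1+\mu_2R_2)\le\Phi$, where
$$\Phi=\mu_1\ln\frac{T_1}{N_1}+\mu_0\ln\frac{N_2}{\nu_2}+(\mu_2-\mu_0)\ln\frac{T_2}{\nu_2}.$$
Let $\Phi^*$ be its maximum subject to (2).

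A bar on a three-dimensional vector or matrix denotes restriction to coordinates 2 and 3. Let $B$ be the matrix with rows $\bar h_1^T,\bar h_2^T$. Then $\gamma=B\bar c$ and $p=B\bar v$.

**Lemma 4.3.** *Assume only that $a_{12}\ne0$ and $\det B\ne0$. If $\mu_2\le\mu_1$, some maximizer of $\Phi$ has $c=0$. At every maximizer, (2) holds with equality, and there is a diagonal matrix $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)\succ0$ such that*
$$\begin{aligned}\Lambda&\succeq\theta_1h_1h_1^T,&\Lambda u&=\theta_1g_1h_1,\\ \Omega&\succeq0,&\Omega\gamma&=0,\\ \Omega&\succeq F,&(\Omega-F)p&=0.\end{aligned}\tag{14}$$
*Here $\theta_1=\mu_1/T_1$, $\theta_2=(\mu_2-\mu_0)/T_2$, and*
$$\Omega=B^{-T}\bar\Lambda B^{-1}-\operatorname{diag}(\theta_1,\theta_2),\qquad F=\operatorname{diag}(-\mu_1/N_1,\mu_0/N_2).$$

*Proof.* Relax $uu^T,\bar c\bar c^T,\bar v\bar v^T$ to positive semidefinite matrices $Q_u,Q_c,Q_v$. The feasible set is compact and convex, and it has a strictly feasible point. If $\mu_2\le\mu_1$, then $Q_c$ can be merged into $Q_u$ without changing $\Phi$.

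A maximizer also maximizes the linearization of $\Phi$ at that point. Semidefinite duality gives a diagonal $\Lambda\succeq0$ satisfying the three inequalities in (14). Complementary slackness gives
$$(\Lambda-\theta_1h_1h_1^T)Q_u=0,\qquad\Omega BQ_c=0,\qquad(\Omega-F)BQ_v=0.$$

The first inequality gives $\lambda_1,\lambda_2>0$, and $\lambda_3>0$ if $a_{13}\ne0$. If $a_{13}=0$, then $a_{23}\ne0$, and the third inequality gives $\lambda_3\ge\mu_0a_{23}^2/N_2>0$. So all the power constraints are tight.

The kernel of $\Lambda-\theta_1h_1h_1^T$ has dimension at most one. The same holds for $\Omega$ and $\Omega-F$, because $\Omega_{22}>0$ and $(\Omega-F)_{11}>0$. Hence $Q_u,Q_c,Q_v$ have rank at most one. The relaxation is therefore exact, and (14) follows. ∎

Fix a maximizer, with $c=0$ if $\mu_2\le\mu_1$. Normalize it so that $u_1=\sqrt{P_1}$. Then $g_1>0$ by (14). Define
$$x=\frac{a_{12}}{\lambda_2}+\frac{a_{13}a_{23}}{\lambda_3},\qquad y=\frac1{\lambda_2}+\frac{a_{23}^2}{\lambda_3}.$$
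These are $\bar h_1^T\bar\Lambda^{-1}\bar h_2$ and $\bar h_2^T\bar\Lambda^{-1}\bar h_2$. Inverting $B$ gives
$$\Omega_{12}=-\frac{\lambda_2\lambda_3\,x}{(\det B)^2}.$$

**Lemma 4.4.** *Under (C2) and (C4), $x\ge0$. Hence $\Omega_{12}\le0$.*

*Proof.* Suppose that $x<0$. Then $a_{13}<0<a_{23}$, and (14) gives
$$\frac{a_{23}|u_3|}{|u_2|}=\frac{a_{23}|a_{13}|\lambda_2}{a_{12}\lambda_3}>1.$$
By (C2), $u_3^2P_2>u_2^2P_3$.

Let $z$ be $c$ or $v$. By (14), $B\bar z$ lies in the kernel of a positive semidefinite matrix with positive off-diagonal entry. Thus either $z=0$ or
$$(a_{12}z_2+a_{13}z_3)(z_2+a_{23}z_3)<0.$$
If $z_3^2P_2<z_2^2P_3$, then (C2) would give both factors the sign of $z_2$. So $z_3^2P_2\ge z_2^2P_3$.

Adding over the three beams gives $(P_3-\sigma)P_2>P_2P_3$, which is impossible. ∎

**Lemma 4.5.** *In the setting of Lemma 4.3, suppose that $\mu_2>\mu_1$, $c\ne0$ and $x\ge0$. Then $x>0$, $\beta>0$, $D\ge0$, $R_1^*\ge0$, and*
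$$\beta g_1-g_2=\sqrt{P_1}\Big(\frac yx-a_{21}\Big),\qquad\beta g_1\ge\sqrt{P_1}\,\frac yx.\tag{15}$$

*Proof.* Since $\gamma^TF\gamma\le\gamma^T\Omega\gamma=0$, we have $\gamma_2^2/N_2\le\gamma_1^2/N_1$. This gives $\gamma_1\ne0$, $D\ge0$ and $R_1^*\ge0$.

The equation $\Omega\gamma=0$ reads
$$\bar\Lambda\bar c=\theta_1\gamma_1\bar h_1+\theta_2\gamma_2\bar h_2.\tag{16}$$
Together with $\bar\Lambda\bar u=\theta_1g_1\bar h_1$, it gives
$$g_1\bar c-\gamma_1\bar u=\theta_2g_1\gamma_2\bar\Lambda^{-1}\bar h_2 .$$
Taking inner products with $\bar h_1$ and $\bar h_2$, we obtain
$$\gamma_1\sqrt{P_1}=\theta_2g_1\gamma_2x,\qquad g_1\gamma_2-\gamma_1\big(g_2-a_{21}\sqrt{P_1}\big)=\theta_2g_1\gamma_2y.$$
The first equation shows that $x>0$ and $\beta>0$. Dividing the second by the first proves the identity in (15). The inequality follows from $g_2-a_{21}\sqrt{P_1}=\theta_1g_1x>0$. ∎

### B. Achievability

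At our maximizer, $\mu_1R_1^*+\mu_2R_2^*=\Phi^*/2$. We check the hypotheses of Lemma 2.1. They are immediate if $c=0$.

Suppose that $c\ne0$. Lemmas 4.4 and 4.5 apply, so $R_1^*\ge0$. Also $x\le a_{12}/\lambda_2\le a_{12}y$. From (15) and (C3),
$$\beta g_1-g_2\ge A_2,\qquad\beta g_1\ge A_1\ge g_1 .$$
Hence $\beta\ge1$ and $0\le D\le T_2-1$. Since $T_2+g_2^2=\operatorname{Var}Y_2\le1+A_2^2$,
$$D\Big(1+\frac{g_2^2}{T_2}\Big)\le T_2-1+g_2^2\le A_2^2\le(\beta g_1-g_2)^2 .$$
This is (5). So $(R_1^*,R_2^*,C(\sigma))$ is achievable.

Let $\mathfrak G_\sigma$ be the convex hull of the pairs $(R_1,R_2)$ allowed by (3) for this $\sigma$. The pair $(R_1^*,R_2^*)$ belongs to it, so its support function at $(\mu_1,\mu_2)$ is $\Phi^*/2$. The weights were arbitrary, and rates can always be decreased. Time-sharing therefore achieves $\mathfrak G_\sigma\times[0,C(\sigma)]$. The case $\sigma=P_3$ follows by continuity. Thus $\mathfrak G\subseteq\mathfrak C$.

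### C. Outer Bound

Consider a sequence of reliable codes with rates $(R_1,R_2,R_3)$. Fix $\sigma\ge0$ with $C(\sigma)<R_3$, or take $\sigma=0$ if $R_3=0$. Then $\sigma<P_3$. Put $J_0=m_1$ and $J=(m_1,m_2)$.

For large $n$, Fano's inequality gives $h(\mathbf X_3+\mathbf Z_3|J)\ge\frac n2\ln2\pi e(1+\sigma)$. It follows that
$$s:=\frac1n\mathbb E\big\|\mathbf X_3-\mathbb E[\mathbf X_3|J]\big\|^2\ge\sigma .$$
For $|a|\le1$, the conditional entropy power inequality gives
$$e^{2h(a\mathbf X+\mathbf Z|J)/n}\ge a^2e^{2h(\mathbf X+\mathbf Z|J)/n}+2\pi e(1-a^2).\tag{17}$$
By (C1), condition (9) therefore holds with $\nu_k=1+a_{k3}^2\sigma$.

Define two matrices from the code.

- $Q_0$ is the per-letter second-moment matrix of the vectors $\mathbb E[\mathbf X_j|J_0]$, $j=1,2,3$.
- $Q$ is the per-letter second-moment matrix of $\mathbb E[\mathbf X_j|J]-\mathbb E[\mathbf X_j|J_0]$, $j=2,3$, with $s-\sigma$ added to its last diagonal entry.

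By orthogonality, their combined powers on the three antennas are at most $P_1$, $P_2$ and $P_3-\sigma$.

The matrix $\Gamma'=BQB^T$ has the same diagonal as the matrix $\Gamma$ of Section III. Its off-diagonal entry is
$$\Gamma'_{12}=\Gamma_{12}+a_{13}a_{23}(s-\sigma)\le\Gamma_{12},$$
by the sign condition.

Fix positive weights, and take the maximizer of Section IV-A. Lemma 4.4 gives $\operatorname{tr}\Omega\Gamma\le\operatorname{tr}\Omega\Gamma'$. Theorem 3.2, applied with $\mu=\mu_1/\mu_0$ and $\Omega/\mu_0$, then yields
$$\frac2n\big[\mu_0h(\mathbf Y_2|J_0)-\mu_1h(\mathbf Y_1|J_0)\big]\le\mu_0\ln2\pi eN_2-\mu_1\ln2\pi eN_1+\operatorname{tr}\Omega(\Gamma'-pp^T).\tag{18}$$
The maximum-entropy bound and the concavity of the logarithm give
$$\begin{aligned}\frac2n\mu_1h(\mathbf Y_1)&\le\mu_1\ln2\pi eT_1+\theta_1\big(h_1^TQ_0h_1+\Gamma'_{11}+\nu_1-T_1\big),\\ \frac2n(\mu_2-\mu_0)h(\mathbf Y_2|J_0)&\le(\mu_2-\mu_0)\ln2\pi eT_2+\theta_2\big(\Gamma'_{22}+\nu_2-T_2\big).\end{aligned}$$
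By Fano's inequality and (9),
$$nR_1\le h(\mathbf Y_1)-h(\mathbf Y_1|J_0)+o(n),\qquad nR_2\le h(\mathbf Y_2|J_0)-\frac n2\ln2\pi e\nu_2+o(n).$$

Combine these bounds with (18), and use $\Omega\gamma=0$ and the definition of $\Omega$. The result is
$$2(\mu_1R_1+\mu_2R_2)\le\Phi^*+\theta_1h_1^T(Q_0-uu^T)h_1+\operatorname{tr}\bar\Lambda\big(Q-\bar c\bar c^T-\bar v\bar v^T\big)+o(1).$$
By (14), the second term is at most $\operatorname{tr}\Lambda(Q_0-uu^T)$. The two traces have a nonpositive sum, because the maximizer uses all the available power.

Hence $\mu_1R_1+\mu_2R_2\le\Phi^*/2$ for all positive weights, so $(R_1,R_2)\in\mathfrak G_\sigma$. Letting $C(\sigma)$ tend to $R_3$ proves $\mathfrak C\subseteq\mathfrak G$. This completes the proof of Theorem 4.1. ∎

## V. Extensions

### A. Line Networks with Any Number of Users

Suppose that each receiver hears arbitrary earlier senders but only one later sender:
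$$Y_k=\sum_{j<k}a_{kj}X_j+X_k+b_kX_{k+1}+Z_k.$$
Here $b_1,\dots,b_{K-1}\ne0$ and $b_K=0$. Set $P_{K+1}=0$. This class includes Wyner's nearest-neighbor model.

**Theorem 5.1.** *Suppose that*
$$b_{k-1}^2\Big(1+\max\big\{b_k^2P_{k+1},\,|b_k|\sqrt{P_kP_{k+1}}\big\}\Big)\le1,\qquad k=2,\dots,K.\tag{19}$$
*Then $\mathfrak C$ is the union, over $\sigma_1=P_1$ and $\sigma_k\in[0,P_k]$ for $2\le k\le K+1$, of the nonnegative rate vectors satisfying*
$$R_k\le C\!\left(\frac{\big(\sqrt{\sigma_k}+|b_k|\sqrt{P_{k+1}-\sigma_{k+1}}\big)^2}{1+b_k^2\sigma_{k+1}}\right),\qquad k=1,\dots,K.\tag{20}$$

*Proof.* By changing signs, assume that $b_k\ge0$.

For achievability, send a dirty-paper codeword for $m_k$ coherently from $\mathcal S_k$ and $\mathcal S_{k+1}$, with powers $\sigma_k$ and $P_{k+1}-\sigma_{k+1}$. Precode it against all earlier codewords, as in [13], [23]. Receiver $k$ treats the next codeword as noise. This gives (20).

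For the converse, write $m^k=(m_1,\dots,m_k)$. Given a code, define $\sigma_{k+1}$ for $k<K$ by
$$h(\mathbf Y_k|m^k)=\frac n2\ln2\pi e(1+b_k^2\sigma_{k+1}).\tag{21}$$
Let $s_{k+1}$ be the per-letter variance of $\mathbf X_{k+1}$ given $m^k$. Then $0\le\sigma_{k+1}\le s_{k+1}\le P_{k+1}$. Moreover $\sigma_{k+1}<P_{k+1}$, because a finite mixture cannot be Gaussian with variance greater than one.

Fix $k$, and put
$$\xi=\sqrt{\sigma_k},\qquad t=b_k\sqrt{P_{k+1}-\sigma_{k+1}},\qquad\nu_2=1+b_k^2\sigma_{k+1},\qquad N_2=\nu_2+(\xi+t)^2.$$
We claim that
$$h(\mathbf Y_k|m^{k-1})\le\frac n2\ln2\pi eN_2.\tag{22}$$

There are three boundary cases.

- For $k=1$, the power of $\mathbf Y_1$ is at most $1+P_1+b_1^2P_2+2b_1\sqrt{P_1(P_2-s_2)}\le N_2$.
- For $k=K$, (22) follows from (17), (21) and $b_{K-1}\le1$.
- If $1<k<K$ and $\xi=0$, then $\mathbf X_k$ is a function of $m^{k-1}$. The maximum-entropy bound gives (22).

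In the remaining cases $\xi,t>0$. Write $b=b_{k-1}$ and $\eta=b_k^2P_{k+1}$. We apply Theorem 3.2 to $(\mathbf Y_{k-1},\mathbf Y_k)$, with $J_0=m^{k-1}$, $J=m^k$ and $\nu_1=1$. Take
$$p=\binom{b\xi}{\xi+t},\qquad z=\binom{-1/b}{1},\qquad\Omega=\frac{\xi+t}{tN_2}\,zz^T,\qquad\mu=\frac{(\xi+t)N_1}{b^2\xi N_2},$$
where $N_1=1+b^2\xi^2$.

Direct substitution gives $(\Omega-F)p=0$. This singular $2\times2$ matrix has a positive diagonal entry, so $\Omega\succeq F$. Clearly $\Omega\succeq0$ and $\Omega_{12}<0$.

Since $N_2=1+\eta+\xi^2+2\xi t$, the condition $\mu\ge1$ is equivalent to
$$b^2\,\frac{\xi(1+\eta+\xi t)}{\xi+t}\le1.$$
The fraction is monotone in $t\in[0,\sqrt\eta]$. Its values at the endpoints are at most $1+\eta$ and $1+\xi\sqrt\eta$. Hence (19) gives $\mu\ge1$.

The contribution of $\mathbf X_k$ cancels in $z^T\Gamma z$, leaving
$$z^T\Gamma z=b_k^2\Big(\frac1n\mathbb E\big\|\mathbf X_{k+1}-\mathbb E[\mathbf X_{k+1}|J_0]\big\|^2-\sigma_{k+1}\Big)\le t^2=(z^Tp)^2.$$
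So the trace term in (10) is nonpositive. By (21), $h(\mathbf Y_{k-1}|J_0)=\frac n2\ln2\pi eN_1$. Thus (10) proves (22).

Fano's inequality gives $nR_k\le h(\mathbf Y_k|m^{k-1})-h(\mathbf Y_k|m^k)+o(n)$. This yields (20) after passing to a subsequence along which the $\sigma_k$ converge. ∎

For equal gains $b$ and powers $P$, condition (19) follows from $b^2(1+|b|P)\le1$, whatever the number of users. For example, $b=0.2$ permits $P\le120$. The interference from a neighbor can then be $4.8$ times the noise power.

### B. Positive Cross Gains

Corollary 4.2 covers symmetric channels with small negative cross gain. Reversing the sign changes the answer.

**Theorem 5.2.** *Let $K=3$, let all cross gains equal $a\in(0,1)$, and let all powers equal $P$. For all sufficiently large $P$, the region $\mathfrak C$ contains a point outside $\mathfrak G$. Moreover, if $a\le3/7$, this channel satisfies (C1)–(C3).*

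The last assertion is the calculation following Corollary 4.2. The first is proved in the Appendix. In the improved scheme, $\mathcal S_3$ has some freedom in choosing the codeword that the primary receiver decodes. It uses that freedom to carry additional information to $\mathcal R_3$.

## VI. Conclusions

Under (C1)–(C4), the inner bound of [1] is the capacity region, once all beams are allowed to use every sender that knows the corresponding message. Only $\mathcal S_2$ needs to split its message. For line networks satisfying (19), relaying and dirty-paper coding suffice for any number of users.

The capacity region for $a_{12}a_{13}a_{23}>0$ remains open. This includes the symmetric gain $0.55$ used in the simulations of [1]. By Theorem 5.2, that channel requires a region other than $\mathfrak G$ at high power.

## Appendix: Proof of Theorem 5.2

### A. The Operating Point

Let $\omega=\max\{1+3/a,\,1/(1-a^2)\}$, and use the weights $(1,\omega,\omega+\frac12)$. Write $\nu=1+a^2\sigma$. On $\mathfrak G$, twice the weighted sum is at most the maximum of
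$$\Psi=\ln T_1+(\omega-1)\ln T_2+\ln N_2-\ln N_1-\omega\ln\nu+(\omega+\tfrac12)\ln(1+\sigma).$$
Take a maximizer over $(\sigma,u,c,v)$. All asymptotic notation refers to $P\to\infty$ with $a$ fixed.

The choice $u=(\sqrt P,0,0)$, $v=(0,\sqrt P,-\sqrt P)$, $c=0$, $\sigma=0$ gives $\Psi\ge(\omega+1)\ln P-O(1)$. On the other hand, $T_k\le1+9P$ and $a^2(1+\sigma)\le\nu\le N_1$. Thus
$$\Psi\le\omega\ln P+\ln N_2-\tfrac12\ln N_1+O(1).$$
At the maximizer, therefore, $N_1=O(1)$ and $N_2$ is of order $P$. It follows that
$$\sigma=O(1),\qquad v_3/v_2\to-1,\qquad N_2/v_2^2\to(1-a)^2.\tag{23}$$

Also $\sigma>0$ for large $P$. Otherwise, increase $\sigma$ and multiply all beams by $\sqrt{1-\sigma/P}$. The derivative of $\Psi$ at zero would be at least
$$\omega+\tfrac12-a^2(\omega+1)-(\omega+1)/P>0.$$

Lemma 4.3 applies with $(\mu_1,\mu_2)=(1,\omega)$. The equation $p^T(\Omega-F)p=0$, and $\Omega\succeq0$ tested on $B(1,1)^T$, give
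$$\lambda_2v_2^2+\lambda_3v_3^2\le\theta_2N_2+1,\qquad\lambda_2+\lambda_3\ge\theta_2(1+a)^2.$$
By (23) and $\theta_2=(\omega-1)/T_2$,
$$\frac{N_2}{T_2}\le\frac{(1-a)^2}{4a(\omega-1)}+o(1)\le\frac{(1-a)^2}{12}+o(1).$$
In particular $c\ne0$.

Here $0<x\le y$, so Lemma 4.5 gives $R_1^*\ge0$ and $\beta g_1-g_2\ge(1-a)\sqrt P$. Since $D\le N_2$,
$$\frac{D(T_2+g_2^2)}{T_2}\le\frac{N_2}{T_2}(1+9P)\le\Big(\frac34+o(1)\Big)(1-a)^2P.$$
Thus (5) holds for large $P$, and so does (4).

Since $\beta>0$, equation (16) shows that $c_2$ and $c_3$ are nonzero and have the same sign. Hence $\gamma_2^2>c_2^2$. By (23), $N_2<v_2^2$. Therefore
$$\delta:=R_c-C(c_2^2/v_2^2)>0.$$

Put $\tilde U=c_2U_1+v_2U_2$ and $S=(W,\tilde U)$. Then $X_2$ is a function of $S$, and $X_3$ is a function of $(S,U_1,V_3)$. The vectors $\bar c$ and $\bar v$ are linearly independent, because $v_2v_3<0<c_2c_3$. Together with $\sigma>0$, this implies
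$$\iota:=I(V_3;U_1|S)>0.$$

Equation (6) and the Markov chain in Lemma 2.1 give
$$\begin{aligned}I(U_1;Y_2)-I(U_1;S)&=\delta,\\ I(\tilde U;U_1,Y_2)-I(\tilde U;W)&=C(c_2^2/v_2^2)+C(p_2^2/\nu)=R_2^*-\delta.\end{aligned}\tag{24}$$

Fix $0<\varepsilon<\min(\delta,\iota)$. We show that $(R_1^*,R_2^*-\varepsilon,C(\sigma)+\varepsilon)$ is achievable. Its weighted sum is $(\Psi+\varepsilon)/2$, so it lies outside $\mathfrak G$.

### B. Codebook Generation

Generate four independent codebooks from the marginal laws, with the following rates.

| Codebook | Message carried | Message rate | Rate within each bin |
|---|---|---|---|
| $W$ | $m_1$ | $R_1^*$ | no binning |
| $\tilde U$ | first part of $m_2$ | $R_2^*-\delta$ | $I(\tilde U;W)$ |
| $U_1$ | second part of $m_2$ | $\delta-\varepsilon$ | $I(U_1;S)+\varepsilon$ |
| $V_3$ | $m_3$ | $C(\sigma)+\varepsilon$ | $I(V_3;S)+\iota-\varepsilon$ |

To make the conditions below strict, reduce each message rate slightly and increase each bin rate by a smaller amount. As in Section II-B, we pass to finite alphabets by quantization.

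### C. Encoding and Transmission

Sender 2 selects from its bin a $\tilde U$-word that is typical with the $W$-word. Sender 3 repeats this selection. It then takes the first pair of $U_1$- and $V_3$-words, from their respective bins, that is jointly typical with the resulting $S$-sequence. Each sender forms its input symbol by symbol.

The first selection succeeds by the covering lemma. The second succeeds by the multivariate covering lemma [24]. Indeed, the two bin rates exceed $I(U_1;S)$ and $I(V_3;S)$, respectively, and their sum exceeds $I(U_1;S)+I(V_3;S,U_1)$.

### D. Decoding and Probabilities of Error

By (24) and Lemma 2.1, the total rates of the $U_1$, $\tilde U$ and $V_3$ codebooks are just below $I(U_1;Y_2)$, $I(\tilde U;U_1,Y_2)$ and $I(V_3;Y_3)$.

Receiver 3 can therefore decode its bin index. Receiver 2 decodes the $U_1$-word and then the bin index of $\tilde U$. Receiver 1 looks for a jointly typical pair of $W$- and $U_1$-words. Its error probability vanishes when
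$$R_1<I(W;U_1,Y_1),\qquad R_1+I(U_1;Y_2)<I(W,U_1;Y_1)+I(W;U_1).$$
By (4) and (6), both inequalities hold for $R_1<R_1^*$.

These packing bounds include unselected $U_1$-words in the transmitted bin, which need a short check as in [25]. Given the selected indices and all other words, such a word is conditioned on an event that contains its being atypical with $S$. That event has probability tending to one, since $I(U_1;S)>0$. The word's conditional law is thus eventually at most twice its original law, and the packing bounds remain valid. ∎

## References

[1] K. G. Nagananda, P. Mohapatra, C. R. Murthy and S. Kishore, "Multiuser cognitive radio networks: An information theoretic perspective," arXiv:1102.4126.

[2] N. Devroye, P. Mitran and V. Tarokh, "Achievable rates in cognitive radio channels," *IEEE Trans. Inf. Theory*, 2006.

[3] W. Wu, S. Vishwanath and A. Arapostathis, "Capacity of a class of cognitive radio channels: Interference channels with degraded message sets," *IEEE Trans. Inf. Theory*, 2007.

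[4] A. Jovičić and P. Viswanath, "Cognitive radio: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, 2009.

[5] S. Rini, D. Tuninetti and N. Devroye, "New results on the capacity of the Gaussian cognitive interference channel," arXiv:1007.1243.

[6] S. Sridharan and S. Vishwanath, "On the capacity of a class of MIMO cognitive radios," arXiv:0711.4792.

[7] D. Maamari, D. Tuninetti and N. Devroye, "Approximate sum-capacity of K-user cognitive interference channels with cumulative message sharing," arXiv:1301.6198.

[8] D. Maamari, D. Tuninetti and N. Devroye, "Multi-user cognitive interference channels: A survey and new capacity results," arXiv:1510.06804.

[9] M. Mirmohseni, B. Akhbari and M. R. Aref, "Three-user cognitive interference channel: Capacity region with strong interference," arXiv:1206.4226.

[10] A. Lapidoth, N. Levy, S. Shamai and M. Wigger, "Cognitive Wyner networks with clustered decoding," arXiv:1203.3659.

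[11] B. Bandemer and A. El Gamal, "Communication with disturbance constraints," *IEEE Trans. Inf. Theory*, 2014.

[12] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, 1978.

[13] H. Weingarten, Y. Steinberg and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, 2006.

[14] T. Liu and P. Viswanath, "An extremal inequality motivated by multiterminal information-theoretic problems," *IEEE Trans. Inf. Theory*, 2007.

[15] M. Fathi, "A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure," arXiv:1806.06389.

[16] T. A. Courtade, M. Fathi and D. Mikulincer, "Stochastic proof of the sharp symmetrized Talagrand inequality," arXiv:2407.09465.

[17] Y. Bai, X. Wu and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," *IEEE Trans. Inf. Theory*, 2023.

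[18] S. Nakamura and H. Tsuji, "The functional volume product under heat flow," arXiv preprint, 2024.

[19] J. Zou, J. Chen, A. Özgür and J. Wang, "A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception," arXiv:2610.25041.

[20] O. Rioul, "Yet another proof of the entropy power inequality," *IEEE Trans. Inf. Theory*, 2017.

[21] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[22] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, 1973.

[23] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[24] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[25] P. Minero, S. H. Lim and Y.-H. Kim, "A unified approach to hybrid coding," *IEEE Trans. Inf. Theory*, 2015.
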